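# The At-Most-Once Problem with Effectiveness $n-2m+2$ and Nearly Optimal Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit, deterministic, wait-free algorithm by which $m$ asynchronous crash-prone processes perform $n\ge m$ jobs at most once each, using multi-writer read/write registers of $O(\log n)$ bits. If at least one process survives, at least $n-2m+2$ jobs are performed. The total work is $O(n+m\log^6 m)$. Kentros and Kiayias obtained this effectiveness without a bound on work, and obtained work $O(n+m^{3+\epsilon}\log n)$ at the price of leaving $O(m^2\log n\log m)$ jobs undone. Our algorithm has linear work for $m=O(n/\log^6 n)$. A short lower bound shows that in this model no deterministic algorithm with effectiveness $n^{\Omega(1)}$ has linear work beyond $m=O(n/\log n)$. The construction also yields an explicit Write-All algorithm with work $O(n+m\log^6 m)$.

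## 1. Introduction

In the *at-most-once problem*, due to Kentros, Kiayias, Nicolaou and Shvartsman [13], $m$ asynchronous processes that may crash share $n$ jobs, and no job may be performed twice. This requirement is natural when jobs have irreversible effects, but it has a price. A process that stops just before a job cannot be told from one that stops just after it, so that job must be abandoned. The *effectiveness* of an algorithm is the number of jobs it is guaranteed to perform. With up to $m-1$ crashes it is at most $n-m+1$ [13].

Kentros and Kiayias [12] came within $m-1$ of this bound with a deterministic read/write algorithm. To bound the *work*, that is, the total number of basic operations, they had to abandon many more jobs. Even then their work bound is linear only for $m$ below the cube root of $n$. They left open the work needed when effectiveness is close to optimal. We show that their best effectiveness can be achieved with work that is optimal up to a polylogarithmic factor for every $m\le n/4$.

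**Related Work:** The table compares our result with the deterministic read/write algorithms for general $m$ that are known to us.

| Algorithm | Effectiveness | Work |
|---|---|---|
| Kentros et al. [13] | $(n^{1/\log m}-1)^{\log m}$ | $O(n+m\log m)$ |
| $\mathrm{KK}_m$ [12] | $n-2m+2$ | no bound given |
| $\mathrm{KK}_{3m^2}$ [12] | $n-3m^2-m+2$ | $O(nm\log n\log m)$ |
| $\mathrm{IterativeKK}(\epsilon)$ [12] | $n-O(m^2\log n\log m)$ | $O(n+m^{3+\epsilon}\log n)$ |
| This paper | at least $n-2m+2$ | $O(n+m\log^6 m)$ |

Algorithm $\mathrm{KK}_\beta$ needs only single-writer registers. Its iterated version and our algorithm use multi-writer registers.

Randomized algorithms achieve optimal effectiveness, with expected work $O(nm^2\log m)$ in [5] and $O(n+m^{2+\epsilon}\log n)$ in [11]. Given test-and-set bits, one can convert any algorithm for the *Write-All* problem [10], in which each job must be performed at least once, into an at-most-once algorithm [12]. That route is closed to us, since registers cannot implement test-and-set deterministically and wait-free [8].

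For Write-All itself, Kowalski and Shvartsman [14] obtained work $O(n+m^{2+\epsilon})$. Chlebus and Kowalski [6] obtained work $O(n\operatorname{polylog} n)$ for $m=n$ using expanders, and $n\cdot2^{O((\log\log n)^3)}$ in their explicit version. Alistarh, Bender, Gilbert and Guerraoui [2] proved that a deterministic algorithm with work $O(n+m\log^5 n\log^2\max(n,m))$ exists.

Algorithm $\mathrm{KK}_\beta$ descends from the renaming algorithm of Attiya et al. [4]. Its quantity $2m-1$ also appears in the musical chairs task, where $m$ players need $2m-1$ chairs to settle. Afek et al. [1] show that random strategies settle quickly on $7m$ chairs. Chlebus and Kowalski [7] rename $k$ processes from a polynomial name space into $O(k)$ names in polylogarithmic time, using expanders obtained by the probabilistic method. These fast solutions are not explicit, and they give up a constant factor that we cannot afford.

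**Contributions:** We present algorithm Chase, which has effectiveness at least $n-2m+2$ and work $O(n+m\log^6 m)$ against up to $m-1$ crashes. It runs in polylogarithmically many phases and rests on three constructions.

1. A monotone rounding of approximate agreement lets processes turn distinct *ranks* into distinct jobs, even though they disagree about which jobs remain. Two processes in the same phase therefore never collide.
2. A process left behind in an earlier phase can obstruct only one job. Whoever it obstructs inherits a *reserve* rank belonging to it. In all, $m$ starting ranks and $m-1$ reserve ranks suffice.
3. Fast processes obtain further ranks from a renaming object, which is also built from approximate agreement and uses no expanders.

We also show that effectiveness $K$ requires work at least $m\log_2(K+1)$. Hence the range of $m$ with linear work, which we extend from $O((n/\log n)^{1/(3+\epsilon)})$ to $O(n/\log^6 n)$, cannot be extended past $O(n/\log n)$. Finally, we derive an explicit Write-All algorithm with the same work as Chase.

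Several ingredients are borrowed. Announcing a job before performing it, and grouping jobs into ever smaller units, are as in [12]. Progress trees go back to Kanellakis and Shvartsman [10]; we keep their counts in min registers [3], as the To-DoTree of [2] does. Approximate agreement in logarithmically many steps is due to Moran [15] and Schenk [16]. The lower bound applies the familiar argument that information at most doubles in a round, as used by Jayanti [9].

**Outline:** Section 2 fixes the model. Section 3 constructs three shared objects, and Section 4 assembles algorithm Chase from them. Section 5 proves correctness and effectiveness. Section 6 proves the upper and lower bounds on work. Section 7 treats Write-All, and Section 8 concludes.

## 2. Model, Definitions, and Efficiency

We use the model of [12].

### 2.1 Model and Adversary

The processes are $1,\dots,m$ and the jobs are $1,\dots,n$, where $n\ge m\ge2$ and both numbers are known. Shared memory consists of atomic cells of $O(\log n)$ bits, initially zero. Any process may read or write any cell. A *step* of process $p$ is a read, a write, or an action $\mathsf{do}_{p,j}$ that performs job $j$, together with local computation.

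An omniscient adversary interleaves the steps and may crash up to $m-1$ processes. An execution is *fair* if every process crashes, halts, or takes infinitely many steps. All algorithms are deterministic. We call an algorithm *explicit* if it is a single program, with parameters $n,m,p$, that uses no precomputed combinatorial structure.

### 2.2 At-Most-Once Problem, Effectiveness and Complexity

**Definition 2.1.** An algorithm *solves the at-most-once problem* if no execution contains two $\mathsf{do}$ actions for the same job.

**Definition 2.2.** Its *effectiveness* is the least number of distinct jobs performed in a fair execution with at most $m-1$ crashes.

**Definition 2.3.** Its *work* is the worst-case total number of reads, writes, $\mathsf{do}$ actions and local operations. Arithmetic on $O(\log n)$-bit words has unit cost.

A read of a *max register* returns the largest value written so far, or $0$ if there is none. We need one earlier result.

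**Theorem 2.1** (Aspnes, Attiya and Censor-Hillel [3]). *A max register with values in $\{0,\dots,V-1\}$ has an explicit, deterministic, linearizable implementation from $O(V)$ multi-writer bits, in which every operation takes $O(\log V)$ steps.*

Complementing the values gives a *min register*. By linearizability, we may treat operations on both kinds of register as atomic.

Let $N=2^H$ be the least power of two that is at least $\max(n,8m)$, so that $N<16n$. We add dummy jobs $n+1,\dots,N$, whose $\mathsf{do}$ actions have no effect. Throughout, $[a,b]$ denotes an interval of integers, and
$$\lambda=8H,\qquad \gamma=34H^2,\qquad \Gamma=(H+1)\gamma .$$

## 3. Three Shared Objects

### 3.1 Cuts

A *cut object* has one operation, $\mathrm{cut}(h,a)$, with an *index* $h\in[1,N]$ and a *proposal* $a\in[0,N]$. It runs approximate agreement on the proposals and then rounds in a way that depends on the index.

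Put $D_0=N^2$. As long as $D_i\ge2$, put $w_i=\lceil D_i/2\rceil$ and $D_{i+1}=\lfloor (D_i+w_i)/2\rfloor$, and provide a round $i$ with three initially empty cells. A call starts with $z=Na$ and does the following in each round $i$.

1. It writes $z$ into cell $\lfloor z/w_i\rfloor \bmod 3$.
2. It reads all three cells.
3. It sets $z=\lfloor(z_{\min}+z_{\max})/2\rfloor$, where $z_{\min}$ and $z_{\max}$ are the extreme values it read.

After the last round it returns $\lfloor (z+N-h)/N\rfloor$.

**Lemma 3.1.** *A call of $\mathrm{cut}$ costs $O(H)$ work, and:*

- **(C1)** *its result lies between the least and the greatest proposal of the calls begun before it returns;*
- **(C2)** *any two results differ by at most $1$;*
- **(C3)** *if $h<h'$, every result for index $h$ is at least every result for index $h'$.*

**Proof.** Since $D_{i+1}-1\le\frac34(D_i-1)$, there are $O(H)$ rounds.

We show by induction that the values entering round $i$ differ pairwise by at most $D_i$. This is clear for $i=0$. Assume it for $i$. Since $D_i\le2w_i$, the quotients $\lfloor z/w_i\rfloor$ lie among three consecutive integers. Values written to the same cell therefore have the same quotient, and differ by at most $w_i-1$.

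Every call writes before it reads, so every call finds the first-written cell nonempty. For any two calls it follows that $z_{\min}-z'_{\max}\le w_i-1$. Also $z_{\max}-z'_{\min}\le D_i$. Their sums $z_{\min}+z_{\max}$ thus differ by at most $D_i+w_i-1$, and their new values by at most $D_{i+1}$. This completes the induction, and shows that final values of $z$ differ by at most $1$.

The numerators $z+N-h$ therefore differ by at most $N$, which gives (C2). If $h<h'$, then $z'-h'\le z+1-h'\le z-h$, which gives (C3).

Finally, let $a_{\min}$ and $a_{\max}$ be the extreme proposals made so far. Every value of $z$ lies in $[Na_{\min},Na_{\max}]$, and $0\le N-h<N$. This gives (C1). $\square$

### 3.2 Dispensers

A dispenser hands out distinct small integers. We build it from *mergers*. A call to a merger has a *side*, left or right, and an input $h\in[1,N]$.

Put $S_0=0$, $s_i=\lambda+\lfloor S_{i-1}/\lambda\rfloor$ and $S_i=S_{i-1}+s_i+1$. *Block* $i$ consists of the $s_i+1$ integers in $[S_{i-1}+1,S_i]$ and has its own cut object. A call enters blocks $1,2,\dots$ in turn. In block $i$ it computes its *share*
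$$\sigma=\begin{cases}\mathrm{cut}(h,s_i)&\text{for a left call,}\\ s_i-\mathrm{cut}(N+1-h,0)&\text{for a right call.}\end{cases}$$
If $h>\sigma$, it replaces $h$ by $h-\sigma$ and enters the next block. Otherwise a left call returns the $h$-th smallest element of the block, and a right call returns the $h$-th largest.

Let $\rho=(1-4/\lambda)^{-1}$.

**Lemma 3.2.** *Suppose that all left inputs are at most $A$ and all right inputs are at most $B$, where $A,B\ge0$ and $\rho(A+B+2\lambda)\le N$. Then calls that differ in side or in input return different values. Every returned value is at most $\rho(A+B+2\lambda)$, and every call costs $O(H^3)$ work.*

**Proof.** As long as the proposals $s_i$ are at most $N$, Lemma 3.1 shows that the shares in block $i$ lie in $[0,s_i]$ and have the following properties.

- (a) Of two calls on the same side, one with a larger current $h$ gets no larger a share.
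- (b) Two shares on opposite sides sum to between $s_i-1$ and $s_i+1$.
- (c) A share computed before the other side enters the block equals $s_i$.

Consider a call that enters block $r$, having received shares $\sigma_1,\dots,\sigma_{r-1}$. These sum to less than its input. Let $k<r$ be the largest index of a block that some call of the other side has entered by now. That call received shares $\sigma'_1,\dots,\sigma'_{k-1}$, which sum to less than its own input. By (b) and (c),
$$\sum_{i<r}s_i\le\sum_{i<k}(\sigma_i+\sigma_i'+1)+s_k+\sum_{k<i<r}\sigma_i\le A+B+r+s_r .$$
If no such $k$ exists, the final bound follows from (c) alone.

Since $r\le S_r/\lambda$ and $s_r\le\lambda+S_r/\lambda$, we obtain
$$S_r\le A+B+2r+2s_r\le A+B+2\lambda+4S_r/\lambda .$$
Hence $S_r\le\rho(A+B+2\lambda)\le N$. By induction on time, all proposals stay in range, and the bound on returned values follows. Since $S_i\ge(1+1/\lambda)S_{i-1}$, a call enters $O(\lambda H)$ blocks, each at cost $O(H)$.

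By (a), two calls on the same side with $h<h'$ keep this strict inequality when both pass to the next block. So they return different values. If calls on opposite sides return in block $i$ with current values $h$ and $h'$, then $h+h'\le s_i+1$ by (b). They count from opposite ends of a block of size $s_i+1$, so they too return different values. $\square$

A *dispenser* is a complete binary tree of height $\lceil\log_2m\rceil\le H$ with a merger at each internal node. The call $\mathrm{ticket}(c,i)$, where $c\in[1,m]$ and $i\ge1$, starts at leaf $c$ with value $i$. It passes its value through each merger on the way up, using the side from which it arrives, and returns the output of the root.

We call $(c,i)$ the *label* of the call. We always require that label $(c,i)$ with $i>1$ is used only after $(c,i-1)$ has been used. Several calls may have the same label.

**Lemma 3.3.** *Suppose that the calls begun so far have $k$ distinct labels, where $\gamma k\le N$. Then calls with different labels return different values, all in $[1,\gamma k]$, and each call costs $O(H^4)$ work.*

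**Proof.** Let $w$ be a node of height $j$, and let $k_w$ be the number of labels used at leaves of its subtree. We claim that different labels leave $w$ with different values, all at most $\rho^j(1+2\lambda j)k_w$. Bernoulli's inequality gives $\rho^H\le2$, so this bound is at most $2(1+16H^2)k\le\gamma k\le N$.

The claim holds at leaves, and is vacuous if $k_w=0$. Otherwise take for $A$ and $B$ the bounds at the children of $w$. Then $\rho(A+B+2\lambda)\le\rho^j(1+2\lambda j)k_w$, and Lemma 3.2 gives the claim at $w$. Each call visits at most $H$ mergers. $\square$

### 3.3 Selectors

The *progress tree* is the complete binary tree whose leaves are the $N$ jobs in order. We identify a node $v$ with its interval of jobs, and write $v0$ and $v1$ for its children.

Node $v$ has a min register $U_v$, initially $|v|$. The procedure $\mathrm{refresh}(v)$ visits the proper ancestors $w$ of $v$ from the bottom up. At each one it reads $U_{w0}$ and $U_{w1}$ and writes their sum to $U_w$. Every other write to the tree will be a write of $0$. Since values never increase, every internal node satisfies at all times
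$$U_v=0\quad\text{or}\quad U_v\ge U_{v0}+U_{v1}. \tag{1}$$

A *selector of height* $d<H$ has its own cut object at every node of height greater than $d$. Nodes of height $d$ are its *units*. The call $\mathrm{select}(h)$, with *rank* $h\in[1,N]$, starts at the root. At a node $v$ above the units it computes
$$a=\mathrm{cut}_v\big(h,\lfloor U_{v0}/2^d\rfloor\big).$$
If $h\le a$, it moves to $v0$ with rank $h$. Otherwise it moves to $v1$ with rank $h-a$. On reaching a unit $v$ with rank $r$, it returns $(v,r)$.

The call becomes *settled* when its caller has subsequently done two things in order: written $0$ to $U_v$ in case $r=1$, and completed $\mathrm{refresh}(v)$.

A call with $r>1$ will get no jobs. The next lemma shows that settled calls force progress at the root nevertheless.

**Lemma 3.4.** *(i) Calls with different ranks return different pairs $(v,r)$.*

*(ii) Let $M\le N$ and $x\ge0$ be integers with $y=1+\lfloor x/\Gamma\rfloor\le M$. Let $t_0\le t$ be times such that:*

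- *no call of the selector begins before $t_0$;*
- *from $t_0$ to $t$, all $U_v$ at heights at least $d$ are multiples of $2^d$;*
- *$U_{\rm root}\le M2^d$ at $t_0$, and $U_{\rm root}>(M-y)2^d$ at $t$.*

*Then the calls settled by time $t$ have at most $x/\gamma$ distinct ranks in $[1,M]$.*

**Proof.** (i) Suppose two calls reach a node with ranks $h<h'$ and obtain $a$ and $a'$. By (C3), $h-a<h'-a'$. So if they move to the same child, their ranks still differ.

(ii) We measure register values in multiples of $2^d$. Let $c_v$ be the value of $U_v$ at $t_0$, except that $c_{\rm root}=M$. The root register is positive at $t_0$. So by (1), every node $v$ above the units with $c_v>0$ satisfies $c_v\ge c_{v0}+c_{v1}$.

Let $W$ be a set of calls, settled by time $t$, with distinct ranks in $[1,M]$. Let $W_v$ consist of those that reach $v$ with rank at most $c_v$. We prove the following claim by induction on $k$.

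> If $v$ has height $d+k$, then at any time from $t_0$ to $t$ by which all calls in $W_v$ have written $U_v$ in the course of settling, $|W_v|\le(k+1)(c_v-U_v)$.

This is trivial if $W_v$ is empty, so assume it is not. If $k=0$, then $c_v=1$. The set $W_v$ then consists of one call, which returns $(v,1)$ and writes $0$ to $U_v$. The claim follows.

Let $k>0$. Among the calls in $W_v$, take the last whose refresh begins its visit to $v$. Let $u_0$ and $u_1$ be the values it reads from the children. Every proposal made at $v$ before these reads lies in $[u_0,c_{v0}]$. By (C1), every call of $W_v$ obtained a result $a\in[u_0,c_{v0}]$ at $v$.

Moreover, no call obtains more than $c_{v0}$ at $v$. Together with $c_v\ge c_{v0}+c_{v1}$, this gives $W_{v0}\cup W_{v1}\subseteq W_v$. So the calls of $W_{v0}$ and $W_{v1}$ wrote the corresponding child before $u_0$ and $u_1$ were read. By induction,
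$$|W_{v0}|\le k(c_{v0}-u_0),\qquad |W_{v1}|\le k(c_{v1}-u_1).$$

A call of $W_v$ that moves left belongs to $W_{v0}$. Those that move right and do not belong to $W_{v1}$ reach $v1$ with distinct ranks in $[c_{v1}+1,\;c_v-u_0]$. Therefore
$$|W_v|\le k(c_{v0}-u_0)+k(c_{v1}-u_1)+(c_v-u_0-c_{v1})\le(k+1)(c_v-u_0-u_1).$$
The chosen call writes $u_0+u_1$ to $U_v$, which proves the claim.

At time $t$ the root has value at least $M-y+1$. Hence $|W|\le(H+1)(y-1)\le x/\gamma$. $\square$

## 4. Algorithm Chase

The algorithm lowers $U_{\rm root}$ through a fixed sequence of thresholds. Put $T_1=N$. As long as $T_e\ge2m-1$, let $d_e\ge0$ be the least integer with $T_e<8m\cdot2^{d_e}$, and put
$$M_e=T_e/2^{d_e},\qquad x_e=M_e-(2m-1),\qquad y_e=1+\lfloor x_e/\Gamma\rfloor,\qquad T_{e+1}=(M_e-y_e)2^{d_e}.$$
The heights $d_e$ never increase, so each $M_e$ is an integer. We have $2m-1\le M_e<8m$ and $y_e\le M_e$, and $M_e\ge4m$ whenever $d_e>0$. Let $L$ be the last index with $T_L\ge2m-1$.

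Phase $e\in[1,L]$ lowers the root to at most $T_{e+1}$. It has its own dispenser and its own selector, of height $d_e$. Its $M_e$ ranks are of three kinds:

- rank $p\in[1,m]$ is the *starting* rank of process $p$;
- rank $m+q$, for $q\in[1,m-1]$, is the *reserve* rank of process $q$;
- the remaining $x_e$ ranks are *spare*, and are issued by the dispenser.

A process turns its rank into a unit. If a process $q$ from an earlier phase has announced a job in that unit, it tries again with the reserve rank of $q$. Process $m$ has no reserve rank, so a process obstructed by $m$ looks for one that can no longer be needed.

**Shared Variables.** Besides the progress tree, the dispensers and the selectors, we use the following.

- $closed[e]$ is a bit, initially $0$. Phase $e$ is *closed* once it is set.
- $done[j]$ is a bit, initially $0$, set after job $j$ is performed.
- $next[p]$ is either $\bot$, its initial value, or the announcement (phase, job) of $p$.
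- $claim[v]$, for each node $v$, is a max register over pairs (phase, process) in lexicographic order. It is initially $(0,0)$.
- $taken[e,q]$, initially $0$, names a process that asked for the reserve rank of $q$ in phase $e$.

**Actions of process $p$.** The code is in Figure 1.

```
Chase, for process p:
01  for e ← 1 to L do
02      i ← 0
03      while U[root] > T[e+1] do
04          if i = 0 then h ← p else h ← 2m − 1 + ticket_e(p, i)
05          chase(h);  i ← i + 1
06      closed[e] ← 1

chase(h):
07  (v, r) ← select_e(h)
08  if r > 1 then { refresh(v); return }
09  q ← scan(v)
10  if q = 0 then { perform(v); refresh(v); return }
11  if q < m then
12      taken[e, q] ← p
13      if not blocks(q, v) then go to 09
14  else
15      q ← p
16      while (q' ← taken[e, q]) ≠ 0 do q ← q'
17  h ← m + q;  go to 07

scan(v):
18  for each node w from v up to the root, inclusive, do
19      q ← the process in claim[w]
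20      if q ≠ 0 and blocks(q, v) then return q
21  return 0

blocks(q, v):
22  read next[q];  return true iff it is (e', j) with e' < e and j ∈ v

perform(v):
23  claim[v] ← (e, p)
24  j ← search(v)
25  while j ∈ v do
26      if closed[e] = 1 then return
27      next[p] ← (e, j)
28      if closed[e] = 1 then { next[p] ← ⊥; return }
29      do(p, j)
30      done[j] ← 1
31      next[p] ← ⊥;  j ← j + 1
32  if closed[e] = 0 then U[v] ← 0
```
*Figure 1: Algorithm Chase.*

For $v=[a,b]$, the procedure $\mathrm{search}(v)$ is a binary search on the $done$ bits. It starts with $lo=a-1$ and $hi=b+1$. While $hi-lo>1$, it reads the bit at the midpoint, moving $lo$ there if the bit is $1$ and $hi$ otherwise. It returns $hi$. Thus its result $j$ either equals $a$ or satisfies $done[j-1]=1$.

## 5. Correctness and Effectiveness Analysis

We first show, in Lemma 5.1, that a slow process obstructs at most one job of a phase. From this we deduce in Lemma 5.2 that no rank is used twice in a phase. Lemmas 5.3 and 5.4 handle the interaction between phases. Theorems 5.5 and 5.6 then give correctness and effectiveness.

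A process *enters* phase $e$ when it begins iteration $e$ of line 01. The phase *starts* when the first process enters it. Two facts are immediate from the code.

- **(P1)** When phase $e$ starts, all earlier phases are closed and $U_{\rm root}\le T_e$. Phase $e$ is not closed while $U_{\rm root}>T_{e+1}$.
- **(P2)** Until phase $e$ is closed, no process is in a later phase. Until then, consequently, all $U_v$ at heights at least $d_e$ are multiples of $2^{d_e}$.

An *attempt* begins with a read of $0$ in line 26 and ends with the next write of $\bot$ by the same process. It is *confirmed* when the read in line 28 returns $0$. Only confirmed attempts perform jobs.

**Lemma 5.1.** *Fix a phase $e$ and a process $q$. All calls $\mathrm{blocks}(q,\cdot)$ of phase $e$ that return true see the announcement of one and the same attempt. At the time of each such read, $q$ has not entered phase $e$.*

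**Proof.** By (P1) and line 26, every attempt of an earlier phase begins before phase $e$ starts. At most one attempt of $q$ is unfinished at that moment. While it is unfinished, $q$ remains in the earlier phase. $\square$

Next we show that the processes of a phase never share a rank and never run out of ranks.

**Lemma 5.2.** *In each phase $e$:*

- *(a) at most $x_e/\gamma$ calls of $\mathrm{ticket}_e$ begin;*
- *(b) each process is returned by at most one call of $\mathrm{scan}$;*
- *(c) the calls of $\mathrm{select}_e$ have pairwise different ranks, all in $[1,M_e]$;*
- *(d) the loop in line 16 is run at most once, and makes at most $m$ reads.*

**Proof.** We use induction on the length of the execution, assuming all four statements up to the current step.

(a) Suppose the $k$-th ticket call begins. Each of the $k$ calls is immediately preceded, in its process, by a completed chase of phase $e$ and then by a successful test in line 03. Let $t$ be the time of the latest of these $k$ tests.

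At $t$ we have $U_{\rm root}>T_{e+1}$, so the phase is not closed. Each of the $k$ chases therefore ended either in line 08, or in line 10 after writing $0$ in line 32. In both cases its last select call is settled by time $t$. By (c), these calls have distinct ranks in $[1,M_e]$. By (P1) and (P2), Lemma 3.4(ii) applies with $t_0$ the start of the phase. It gives $k\le x_e/\gamma$.

(b) Suppose a scan returns $q$. It scans the unit $v$ containing the job of the single attempt in Lemma 5.1. By (c) and Lemma 3.4(i), only one select call of the phase returns $(v,1)$. All scans of $v$ are made by that caller before its next select call.

Once a scan returns $q$, the caller scans $v$ again only if $\mathrm{blocks}(q,v)$ is false in line 13. In that case the attempt has ended, and no later scan returns $q$.

(d) By (b), at most one scan returns $m$, so the loop is run at most once. Let $p$ be the process that runs it. Write $\tau_q$ for the time at which $q$ enters phase $e$, with $\tau_q=\infty$ if it has not entered.

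By Lemma 5.1, $\tau_p<\tau_m$. By the same lemma, $taken[e,q]=q'\ne0$ implies $\tau_{q'}<\tau_q$. The loop thus visits processes with strictly decreasing entry times, starting from $p$, and makes at most $m$ reads. If it finishes, it does so at a process $q^*\ne m$ that has already entered phase $e$, by reading $taken[e,q^*]=0$.

(c) Each starting rank is used at most once. By (a) and Lemma 3.3, the tickets are distinct and lie in $[1,x_e]$. So the spare ranks are distinct and lie in $[2m,M_e]$.

A rank $m+q$ is adopted either after a true test in line 13, or with $q=q^*$ after line 16. In both cases $q<m$. The first happens at most once for each $q$ by (b), and the second at most once by (d).

They cannot both happen for the same $q$. In the first case $taken[e,q]$ is made nonzero before the true test in line 13, and hence before $\tau_q$. In the second case it is read as $0$ after $\tau_q$. But this cell is never reset to $0$. $\square$

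In particular, in each phase $\mathrm{perform}$ is called at most once on each unit. We now show that a scan cannot overlook a confirmed attempt of an earlier phase.

**Lemma 5.3.** *If $\mathrm{scan}(v)$ returns $0$ in phase $e$, then every confirmed attempt of an earlier phase on a job of $v$ has ended by the time it returns.*

**Proof.** Consider such an attempt, by process $q$ in phase $e'<e$ on job $j\in v$. It lies within a call $\mathrm{perform}(w)$. Since $d_{e'}\ge d_e$, the node $w$ is $v$ or an ancestor of $v$.

The attempt is confirmed at a time $t'$ when phase $e'$ is not closed. At $t'$ no later phase has started, and $q$ is the only process to claim $w$ in phase $e'$. Hence $claim[w]=(e',q)$ at $t'$.

We claim that this value persists until the attempt ends. Otherwise consider the first write that changes it. That write belongs to a phase later than $e'$, and follows a call $\mathrm{scan}(w)$ that began after $t'$ and returned $0$. Throughout that scan, $claim[w]=(e',q)$ and $next[q]=(e',j)$. Such a scan cannot return $0$, a contradiction.

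The given call $\mathrm{scan}(v)$ also begins after $t'$, and it inspects $w$. If the attempt had not ended by the time it returned, line 20 would have succeeded at $w$. $\square$

The next lemma shows that a process resumes a unit exactly where earlier phases left it.

**Lemma 5.4.** *Suppose that a call $\mathrm{perform}(v)$ of phase $e$ reads $closed[e]=0$ at least once. Then the jobs of $v$ that are ever performed by attempts of earlier phases are all performed before this call, and they form a prefix of $v$. Line 24 returns the first integer after this prefix.*

**Proof.** By Lemma 5.3, the confirmed attempts of earlier phases on jobs of $v$ ended before the call. Each of them set its $done$ bit. No other call of phase $e$ works on $v$. The search precedes every read of $closed[e]$ in this call, so by (P2) it finishes before any later phase starts. During the search, therefore, the $done$ bits of $v$ are constant and mark exactly the jobs in question.

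When an attempt sets $done[j]$, either $j$ is the first job of that attempt's unit, or $done[j-1]=1$ already. The units of earlier phases that meet $v$ contain $v$. So the marked jobs form a prefix of $v$, and the binary search finds its end. $\square$

We are now ready to prove correctness.

**Theorem 5.5.** *Algorithm Chase solves the at-most-once problem.*

**Proof.** Suppose job $j$ is performed by two attempts, of phases $e'\le e$. If $e'=e$, both belong to the single call of $\mathrm{perform}$ on the unit containing $j$. But that call treats each job at most once. If $e'<e$, Lemma 5.4 applies to the call containing the attempt of phase $e$. It shows that the loop of this call starts after $j$, a contradiction. $\square$

**Theorem 5.6.** *Algorithm Chase is wait-free and has effectiveness at least $n-2m+2$.*

**Proof.** By Lemma 5.2, a phase contains fewer than $8m$ select calls and at most $m$ jumps from line 13 to line 09, and line 16 is bounded. Ticket calls are bounded by Lemma 3.3, and the remaining procedures are bounded by inspection. So each process takes a bounded number of steps, whatever the others do.

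When line 32 writes $0$ to $U_v$, all jobs of $v$ have been performed. Indeed, Lemma 5.4 accounts for those before the result of the search, and the loop has performed the others. By induction over the writes to the tree, $U_v$ is always at least the number of unperformed jobs in $v$.

In a fair execution with at most $m-1$ crashes, some process halts. It has read $U_{\rm root}\le T_{L+1}\le2m-2$. Hence at most $2m-2$ jobs, real or dummy, remain unperformed. $\square$

## 6. Work Complexity Analysis

We bound the number of phases in Lemma 6.1 and the total work in Theorem 6.2. Theorem 6.3 is the lower bound.

**Lemma 6.1.** *The number of phases is $L=O(H^4)$.*

**Proof.** Put $\Phi_e=T_e-2m+2$, so that $1\le\Phi_e\le N$ for $e\le L$. Since $y_e\ge(x_e+1)/\Gamma$, we have
$$\Phi_e-\Phi_{e+1}\ge(x_e+1)2^{d_e}/\Gamma .$$
If $d_e=0$, then $x_e+1=\Phi_e$. If $d_e>0$, then $M_e\ge4m$, so $(x_e+1)2^{d_e}\ge T_e/2\ge\Phi_e/2$. In both cases $\Phi_{e+1}\le(1-\frac1{2\Gamma})\Phi_e$. Hence $L=O(\Gamma\log N)=O(H^4)$. $\square$

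**Theorem 6.2.** *Algorithm Chase has work $O(n+m\log^6m)$.*

**Proof.** Each iteration of lines 25–31 costs $O(1)$. By Theorem 5.5, at most $N$ iterations perform a job. We charge everything else to the phases.

By Lemma 5.2, a phase has $O(m)$ calls of select, scan, perform and refresh, and $O(m)$ tests in line 03. A select, scan or refresh visits $O(H)$ nodes and spends $O(H)$ work at each, by Theorem 2.1 and Lemma 3.1. A test in line 03 costs $O(H)$. So does a call of perform, apart from the iterations already counted.

Line 16 costs $O(m)$ per phase. Each process computes the parameters of a phase with $O(H)$ local operations. Finally, a phase has at most $x_e/\gamma=O(m/H^2)$ ticket calls, each costing $O(H^4)$.

A phase therefore costs $O(mH^2)$. By Lemma 6.1, the total is $O(n+m\log^6n)$. If $n\le m^2$, then $\log n\le2\log m$. Otherwise $m\log^6n\le\sqrt n\log^6n=O(n)$. $\square$

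The algorithm uses polynomially many cells, so addresses also fit in $O(\log n)$ bits.

Next we show that only the exponent of the logarithm can be improved. The reason is that a process may halt only after it has learned of many performed jobs.

**Theorem 6.3.** *In the model of Section 2, every deterministic algorithm with effectiveness $K$ has work at least $\max\{K,\;m\log_2(K+1)\}$.*

**Proof.** The bound $K$ counts $\mathsf{do}$ actions. For the other bound, run the processes without crashes in rounds. In each round every process that has not halted takes one step, and the reads of the round come first.

Define the *past* of a step as the smallest set of steps that contains it and is closed under two rules:

- with each step, it contains the previous step of the same process, if any;
- with each read, it contains the last preceding write to that cell, if any.

Both rules lead to earlier rounds. By induction, the past of a step in round $t$ has at most $2^t-1$ elements.

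Suppose process $p$ halts after $t$ steps. Keep only the past of its last step, in the original order, and crash every other process after its last retained step. If $t=0$, keep nothing. Every retained read returns the same value as before. So this is a fair execution with $m-1$ crashes, and it performs at most $2^t-1$ jobs. Thus $2^t-1\ge K$.

In the original execution, every process therefore takes at least $\log_2(K+1)$ steps. $\square$

**Corollary 6.4.** *For $n\ge4m$, the least work of a deterministic at-most-once algorithm with effectiveness at least $n-2m+2$ is $\Omega(n+m\log m)$ and $O(n+m\log^6m)$. Linear work is achievable for $m=O(n/\log^6n)$. For any constant $\delta>0$, linear work and effectiveness at least $n^\delta$ together force $m=O(n/\log n)$.*

## 7. An Explicit Algorithm for the Write-All Problem

In the Write-All problem [10], job $j$ writes $1$ into cell $j$ of an array. Every job must be performed at least once, provided some process survives.

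Algorithm WA_Chase runs Chase and then continues on the same progress tree. For $e>L$, as long as $T_e>0$, put
$$M_e=T_e,\qquad g_e=\lceil M_e/2\rceil,\qquad x_e=M_e-g_e,\qquad y_e=1+\lfloor x_e/\Gamma\rfloor,\qquad T_{e+1}=T_e-y_e .$$
Note that $x_e\le g_e<m$ and $y_e\le M_e$.

Each additional phase has a fresh dispenser and a fresh selector of height $0$. The processes are divided into $g_e$ classes, and the members of a class share their labels. Figure 2 gives the code.

```
Phase e > L of WA_Chase, for process p:
01  c ← 1 + (p mod g[e]);  i ← 0
02  while U[root] > T[e+1] do
03      if i = 0 then h ← c else h ← g[e] + ticket_e(c, i)
04      (v, r) ← select_e(h)
05      do the job of leaf v;  U[v] ← 0;  refresh(v);  i ← i + 1
```
*Figure 2: The additional phases of algorithm WA_Chase.*

**Theorem 7.1.** *In the model of Section 2, algorithm WA_Chase solves the Write-All problem with work $O(n+m\log^6m)$. When any process halts, all jobs have been performed.*

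**Proof.** No process begins an additional phase until phases $1,\dots,L$ are closed, and the additional phases change none of their variables except the progress tree. So (P1), (P2) and the work bound for those phases remain valid.

Fix $e>L$. We show by induction on time that its ticket calls use at most $x_e/\gamma$ distinct labels. While this holds, Lemma 3.3 shows that select calls with different pairs $(c,i)$, $i\ge0$, have different ranks in $[1,M_e]$.

Suppose a $k$-th label comes into use. Choose one ticket call for each of the $k$ labels, and let $t$ be the time of the latest test in line 02 that immediately precedes one of them. At $t$ we have $U_{\rm root}>T_{e+1}$. For each of the $k$ labels $(c,i)$, a select call with pair $(c,i-1)$ is settled by time $t$. Lemma 3.4(ii), with $t_0$ the start of the phase, gives $k\le x_e/\gamma$.

Each label is used by at most $\lceil m/g_e\rceil\le2m/g_e$ processes, once each. So the phase has at most $2m/\gamma$ ticket calls and $O(m)$ iterations of its loop. It therefore costs $O(mH^2)$.

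Since $y_e\ge(x_e+1)/\Gamma\ge T_e/(2\Gamma)$, there are $O(H^4)$ additional phases. The work bound follows as in Theorem 6.2, and it implies that every surviving process halts.

Finally, $U_{\rm root}$ remains an upper bound on the number of unperformed jobs, and a process halts only after reading $U_{\rm root}=0$. $\square$

## 8. Conclusions

With multi-writer read/write registers, effectiveness $n-2m+2$ is achievable deterministically and explicitly with work $O(n+m\log^6m)$. For $n\ge4m$, even settling for half of the jobs could save at most a polylogarithmic factor in work.

A factor of $\log^5m$ remains between the additive terms of our upper and lower bounds, and we have not optimized the exponent or the constants. The lower bound does not use the at-most-once requirement, so it would be interesting to know whether abandoning only $O(m)$ jobs forces more than $n+m\log m$ work. We also do not know whether our upper bound can be achieved with single-writer registers.
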